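# Sparse Tanimoto Random Features of Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tripp, Bacallado, Singh and Hernández-Lobato (2023) gave an oblivious sketch that approximates an $n\times n$ Tanimoto kernel matrix of stable rank $s$ to relative error $\varepsilon$ in the operator norm. It has dimension $\tilde O(s\varepsilon^{-2})$ and takes time $\tilde O(ns\varepsilon^{-2}+\mathrm{nnz}(X)\varepsilon^{-2}+n\zeta^{-1}\varepsilon^{-3})$, where $\zeta$ is the smallest ratio of squared input norms. We obtain the same guarantee with *sparse* features, in time $\tilde O(\mathrm{nnz}(X)\varepsilon^{-1}+\min\{\mathrm{nnz}(X),ns\}\varepsilon^{-2})$ and with no assumption on the norms. For fixed $\varepsilon$ this is nearly linear in the input size, whatever the stable rank. The dimension is $O((s+\log(1/\delta))\varepsilon^{-2})$ at failure probability $\delta$. We also prove lower bounds for arbitrary nonlinear feature maps. For polynomially small $\delta$, and $\varepsilon^{-1}$ at most polynomial in the input sparsity, they match the sparsity of our features up to logarithms. In high input dimension they match our feature dimension up to a constant. The upper bounds extend to the min-max Tanimoto kernel.

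## 1 Introduction

Molecules are often stored as fingerprints: long, sparse vectors that record which fragments occur. The usual measure of similarity between fingerprints is the Tanimoto coefficient. It has two extensions beyond binary vectors,

$$
T_{DP}(x,y)=\frac{x\cdot y}{\|x\|^2+\|y\|^2-x\cdot y}\ \text{ on }\mathbb R^d,
\qquad
T_{MM}(x,y)=\frac{\sum_i\min(x_i,y_i)}{\sum_i\max(x_i,y_i)}\ \text{ on }\mathbb R^d_{\ge0}.
$$

Both are set to 1 at $x=y=0$, and both are positive definite kernels.

Tripp et al. (2023) constructed random features for these kernels. Their main theorem bounds the operator-norm error for $T_{DP}$, and we know of no later improvement to it. Their features are dense, so each input costs at least as much as the stable rank of the kernel matrix. On a diverse dataset the stable rank can be of order $n$, and the total cost is then quadratic. The cost also grows without bound as the input norms spread out.

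In this paper we remove both obstacles. The table compares the results for a data matrix $X$ with $n$ inputs and failure probability $1/\mathrm{poly}(n)$.

| | Tripp et al. (2023) | Theorem 3.4(a) | Lower bound |
|---|---|---|---|
| Dimension | $\tilde O(s/\varepsilon^2)$ | $O((s+\log n)/\varepsilon^2)$ | $\Omega((s+\log n)/\varepsilon^2)$ |
| Non-zero features of a $k$-sparse input | $\tilde O(s/\varepsilon^2)$ | $\tilde O(\min\{k,s\}/\varepsilon^2)$ | $\Omega(\min\{k,s\}/\varepsilon^2)$ |
| Total time | $\tilde O\big(\frac{ns+\mathrm{nnz}(X)}{\varepsilon^2}+\frac n{\zeta\varepsilon^3}\big)$ | $\tilde O\big(\frac{\min\{\mathrm{nnz}(X),ns\}}{\varepsilon^2}+\frac{\mathrm{nnz}(X)}\varepsilon\big)$ | size of the output |

Section 3 presents the features, together with variants for dense inputs and for $T_{MM}$. Section 4 states the lower bounds and the parameter ranges in which they hold.

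## 2 Background: oblivious sketches and the stable rank

Inputs $x^{(1)},x^{(2)},\dots$ and a kernel $T$ define the matrix $K_{ij}=T(x^{(i)},x^{(j)})$. A random map $\Phi$ into $\mathbb R^m$ defines the estimate $\widehat K_{ij}=\Phi(x^{(i)})\cdot\Phi(x^{(j)})$. We write $\|K\|$ for the operator norm and $\mathrm{sr}(K)=\mathrm{Tr}(K)/\|K\|$ for the stable rank.

**Definition 2.1.** Let $n\ge s\ge1$ be integers and $\varepsilon,\delta\in(0,1/2]$. A random map $\Phi$ is an *$(n,s,\varepsilon,\delta)$-sketch* for $T$ if every fixed list of at most $n$ inputs with $\mathrm{sr}(K)\le s$ satisfies

$$\mathbb P\big(\|\widehat K-K\|>\varepsilon\|K\|\big)\le\delta .$$

The law of $\Phi$ does not depend on the inputs, so the sketch is oblivious. Taking $s=n$ covers every dataset.

We count arithmetic operations, elementary functions, rounding and random draws at unit cost. The notation $\tilde O$ hides powers of $\log(nd/(\varepsilon\delta))$ only. The *sparsity* of an input $x$ is $k=\max\{1,\mathrm{nnz}(x)\}$, and $\mathrm{nnz}(X)$ is the sum of these numbers.

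## 3 Sparse random features for the Tanimoto kernels

Fix a large absolute constant $C_0$ and put

$$
L=\Big\lceil C_0\log\frac{nd}{\varepsilon\delta}\Big\rceil,\quad
q=\Big\lceil\frac{L^3}\varepsilon\Big\rceil,\quad
R=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\quad
m=\Big\lceil\frac{s+\log(1/\delta)}{\varepsilon^2}\Big\rceil .
$$

Let $p$ be the least power of two with $p\ge L^7/\varepsilon^2$. All proofs are in Appendix B.

### 3.1 Sparse features for the prefactor

Let $f(z)=z/(2-z)=\sum_{r\ge1}2^{-r}z^r$. Then

$$T_{DP}(x,y)=f\Big(\frac{2\,x\cdot y}{\|x\|^2+\|y\|^2}\Big),$$

which is the power series of Tripp et al. Their dependence on $\zeta$ comes from the quadrature rule for the prefactor $(\|x\|^2+\|y\|^2)^{-1}$ and its powers. We use an infinite geometric grid instead, on which each input is supported in a short window.

For $x\ne0$ and $j\in\mathbb Z$, set

$$
y_j=\|x\|^2e^{j/L},\qquad \omega^\circ(x)_j=\sqrt{2y_j/L}\;e^{-y_j}.
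$$

Obtain $\omega(x)$ by keeping the entries with $e^{-2L}\le y_j\le2L$ and rescaling to unit length. Define

$$\psi(x)=\omega(x)\otimes x/\|x\|. \tag{1}$$

This is the map in case (a) of the next lemma. In the other two cases we transform $x$ first.

**Lemma 3.1.** *In each case below there are a countable set $I$, a map $\psi$ from inputs to unit vectors of $\ell_2(I)$, and weights $\beta_a\in(0,1]$ for $a\in I$, such that*

$$
|T(x,y)-f(\psi(x)\cdot\psi(y))|=O(e^{-L}),\qquad \psi(x)_a^2\le\beta_a. \tag{2}
$$

*Write $\beta(x)$ for the sum of $\beta_a$ over the support of $\psi(x)$.*

- *(a) $T=T_{DP}$, with $\mathrm{nnz}\,\psi(x)=O(L^2k)$ and all $\beta_a=1$.*
- *(b) $T=T_{DP}$, with $\mathrm{nnz}\,\psi(x)=O(L^2d)$ and $\beta(x)=O(L^3)$. Here $\psi$ is random, and the second part of (2) holds for any $n$ fixed inputs with probability at least $1-e^{-L}$.*
- *(c) $T=T_{MM}$, with $\mathrm{nnz}\,\psi(x)=O(L^3k)$ and $\beta(x)=O(L^3)$.*

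*Computing $\psi(x)$ and the weights on its support takes time $\tilde O(k)$ in (a) and (c), and $\tilde O(d)$ in (b).*

### 3.2 A bilinear sketch whose size does not depend on the stable rank

Give each coordinate $a\in I$ a number $q_a=\lceil q\min\{1,s\beta_a\}\rceil$ of copies. Define a linear map $S$ into $\mathbb R^p$ by

$$Se_a=q_a^{-1/2}\sum_{c=1}^{q_a}\sigma_{a,c}\,e_{h(a,c)},$$

with independent uniform signs $\sigma_{a,c}$ and independent uniform indices $h(a,c)\in[p]$.

Let $H$ and $H'$ be the Walsh–Hadamard matrices of orders $p$ and $2p$, with entries $\pm1$. Let $D$ be a diagonal matrix of $2p$ random signs. For $\ell\in[p]$, draw $i_\ell\in[p]$ and $i'_\ell\in[2p]$ independently and uniformly. For finitely supported $u$ and $v\in\mathbb R^{2p}$, set

$$
\mathrm{Sk}(u,v)_\ell=p^{-1/2}\,(HSu)_{i_\ell}\,(H'Dv)_{i'_\ell}.
$$

This is a hashing step followed by TensorSRHT (Ahle et al., 2020). Its $p=\tilde O(\varepsilon^{-2})$ coordinates are too few to approximate a Gram matrix of large stable rank. They do suffice for a sum of Gram matrices that is balanced in the following sense.

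**Lemma 3.2.** *Let $u_{b,j}\in\ell_2(I)$ be finitely supported, for $b\in[n_1]$ and $j\in[n_2]$, where $n_1,n_2\le n$. Let $A_a$ be the $n_1\times n_2$ matrix with entries $(u_{b,j})_a$, and put $U=\sum_aA_a^\top A_a$. Suppose that*

$$
\|U\|\le\nu,\qquad \Big\|\sum_aA_aA_a^\top\Big\|\le\nu,\qquad \|A_a\|^2\le\nu\min\{1,s\beta_a\}\ \text{ for all }a. \tag{3}
$$

*Let $v_1,\dots,v_{n_2}\in\mathbb R^{2p}$ satisfy $\|v_j\|^2\le2$ and have Gram matrix $V$. Let $M$ be the matrix with $j$th column $\bigoplus_b\mathrm{Sk}(u_{b,j},v_j)$. With probability $1-O(e^{-L})$,*

$$\|M^\top M-U\odot V\|=O(\nu\varepsilon/L),$$

*and every row of $M$ has squared norm $O(\nu L^2/p)$.*

### 3.3 Assembling the random features

We use the identity $f(z)=z\cdot\frac{1+f(z)}2$ and treat its two factors differently.

The second factor gets short dense features. Take independent copies $\mathrm{Sk}_0,\dots,\mathrm{Sk}_R$ of the bilinear sketch. Start from $g_0(x)=0\in\mathbb R^p$ and set

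$$
v_r(x)=\tfrac1{\sqrt2}\big(1,g_r(x),0,\dots,0\big)\in\mathbb R^{2p},\qquad
g_{r+1}(x)=\mathrm{Sk}_r(\psi(x),v_r(x)).
$$

The Gram matrix of $v_R$ need not approximate the second factor in operator norm. Its error only has to be small after entrywise multiplication by the first factor, and Lemma 3.2 gives this.

The first factor keeps its sparsity. Assign each $a\in I$ an independent uniform bucket $\pi(a)\in[s]$, and let $P_b$ project onto the coordinates in bucket $b$. Define

$$
\Phi_0(x)=\bigoplus_{b=1}^s\mathrm{Sk}_R\big(P_b\psi(x),v_R(x)\big)\in\mathbb R^{sp}. \tag{4}
$$

A bucket that misses the support of $\psi(x)$ gives a zero block, which is never computed.

Finally we merge coordinates. For $i\in[sp]$, draw independently $\gamma_i\sim N(0,1)$ and a uniform $\kappa(i)\in[m]$. Our features are

$$
\Phi(x)_j=\sum_{i:\,\kappa(i)=j}\gamma_i\,\Phi_0(x)_i,\qquad j\in[m]. \tag{5}
$$

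This step cannot increase the number of non-zero entries. It is accurate because no single coordinate of $\Phi_0$ carries much weight.

**Lemma 3.3.** *Let $z_i$ be finitely many vectors of dimension at most $n$, and let $\Sigma=\sum_iz_iz_i^\top$. Suppose $\|\Sigma\|\le1$, $\mathrm{Tr}\,\Sigma\le s$ and $\|z_i\|^2\le\varepsilon^2/L^4$. With $\gamma$ and $\kappa$ as above, put $w_j=\sum_{\kappa(i)=j}\gamma_iz_i$. Then $\|\sum_jw_jw_j^\top-\Sigma\|=O(\varepsilon)$ with probability at least $1-\delta/2$.*

Although $I$ is infinite, the random variables attached to an index can be drawn on first use and stored in a search tree. This costs a logarithmic factor and does not change the law of $\Phi$.

### 3.4 Error bound and running time

We can now state the main result. The sketch is (5), run with $\varepsilon$ divided by an absolute constant.

**Theorem 3.4.** *For all $d\ge1$, $n\ge s\ge1$ and $\varepsilon,\delta\in(0,1/2]$, there are $(n,s,\varepsilon,\delta)$-sketches of dimension*

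$$m=O\Big(\frac{s+\log(1/\delta)}{\varepsilon^2}\Big)$$

*with the following costs on every input $x$ of sparsity $k$.*

| Case | Kernel | $\mathrm{nnz}\,\Phi(x)$ | Time to compute $\Phi(x)$ |
|---|---|---|---|
| (a) | $T_{DP}$ | $\tilde O(\min\{k,s\}/\varepsilon^2)$ | $\tilde O(k/\varepsilon+\min\{k,s\}/\varepsilon^2)$ |
| (b) | $T_{DP}$ | $\tilde O(\min\{d,s\}/\varepsilon^2)$ | $\tilde O(d+\min\{d,s\}/\varepsilon^2)$ |
| (c) | $T_{MM}$ | $\tilde O(\min\{k,s\}/\varepsilon^2)$ | $\tilde O(k+\min\{k,s\}/\varepsilon^2)$ |

*The sketches do not depend on $k$ or on the norms of the inputs.*

Summing (a) over the inputs gives the time in the introduction. In particular, with $s=n$, every dataset has an oblivious factorization $\widehat K$ with $\|\widehat K-K\|\le\varepsilon\|K\|$ that can be built, and multiplied by a vector, in time $\tilde O(\mathrm{nnz}(X)\varepsilon^{-2})$. Case (c) also covers $T_{DP}$ on binary fingerprints, where the two kernels agree.

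## 4 Lower bounds for arbitrary feature maps

Lower bounds for linear sketches do not apply here, because a feature map may be any function of its input. The next two results assume nothing about the form of $\Phi$.

**Theorem 4.1.** *For every $\alpha\ge1$ there are $c,\varepsilon_0>0$ with the following property. Let $\Phi$ be an $(n,s,\varepsilon,\delta)$-sketch for $T_{DP}$ on $\mathbb R^d$, of any dimension, with $s\ge2$. Suppose $k\le d$, $k^{-\alpha}\le\varepsilon\le\varepsilon_0$ and $\delta\le\varepsilon^2/\min\{k,s\}$. Then some $x\in\{\pm1\}^k\times\{0\}^{d-k}$ satisfies*

$$\mathbb E\,\mathrm{nnz}\,\Phi(x)\ge c\,\min\{k,s\}/\varepsilon^2 .$$

The proof views each feature as a function on the cube. The features must have constant total Fourier weight at a certain fixed degree. By hypercontractivity, features that are rarely non-zero cannot supply this weight. The operator-norm guarantee then forces the weight to be shared among many features that are often non-zero.

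**Corollary 4.2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds. If $s\ge2$, $\varepsilon\le\varepsilon_0$, $\delta\le\varepsilon^5/s$ and $d\ge\max\{s,\varepsilon^{-2}\log(1/\delta)\}$, then every $(n,s,\varepsilon,\delta)$-sketch for $T_{DP}$ on $\mathbb R^d$ has dimension at least $c(s+\log(1/\delta))/\varepsilon^2$.*

Both conditions on $\delta$ hold when $\delta\le1/n$ and $n\ge s\varepsilon^{-5}$. In the range of Theorem 4.1, the time in Theorem 3.4(a) is optimal up to logarithms whenever $k\le s/\varepsilon$. For dense inputs, the time in (b) matches, up to logarithms, the cost of reading the input and writing the output.

## 5 Related work

The closest work is that of Tripp et al. (2023). We take from it the power series and the Laplace integral for the prefactor. A form of the identity $f=z(1+f)/2$ also appears there, as a device for bias correction. Their error bound rests on the polynomial sketches of Ahle et al. (2020), whose outputs are dense. Appending a dense Gaussian projection would already remove the logarithms from their dimension (Cohen et al., 2016), at a further cost in time. Our features reach that dimension while staying sparse.

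Several other ingredients are borrowed. Geometric-grid quadrature for Laplace integrals is classical (Beylkin and Monzón, 2010). Copying coordinates before hashing is due to Dasgupta et al. (2010), and the random rotation in case (b) to Ailon and Chazelle (2009). Bouhsine (2026) tensors an exact feature map with random Fourier features, for a different class of kernels, and bounds the error through the Gram matrix of the exact factor. Our treatment of the second factor follows the same principle. Chenakkod et al. (2024) used sharp matrix concentration to remove logarithms from the dimension of sparse subspace embeddings, and Lemma 3.3 is in that spirit.

Other recent work concerns individual kernel values. The fpsketch method (2026) estimates $T_{MM}$ by a ratio of sketched dot products, with bounds on bias and variance. Mahabadi et al. (2026) study fast Fourier features and prove a dimension lower bound $\Omega(\log(1/\delta)/(\varepsilon^2\log(1/\varepsilon)))$ for the Gaussian kernel. The $\log(1/\delta)$ term in Corollary 4.2 follows the way Alon and Klartag (2017) derive the optimality of the Johnson–Lindenstrauss lemma.

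## 6 Discussion and conclusion

Operator-norm approximation of a Tanimoto kernel matrix requires a feature dimension proportional to the stable rank. We have shown that each input needs only a number of these features proportional to its own sparsity, and that they can be computed without touching the others.

Some questions remain. The term $k/\varepsilon$ in case (a) has no matching lower bound when $s/\varepsilon\ll k\ll d$. The lower bounds use signed inputs, so sparser features may exist for $T_{MM}$. Our powers of $L$ are large and unoptimized, and we have run no experiments, so we make no claim about speed in practice.

## Outline of appendices

- Appendix A fixes notation and states the known inequalities that we use.
- Appendix B proves the results in the order in which they were stated.

## A Notation and standard inequalities

The letter $C$ denotes absolute constants, independent of $C_0$, that may change from line to line. We write $\odot$ for the entrywise product, $J$ for the all-ones matrix, and $\|Y\|_{(t)}=(\mathbb E\|Y\|^t)^{1/t}$ for a random matrix or scalar $Y$. For large $C_0$, the numbers $2pn$, $2dn$ and $m$ are at most $e^L$.

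By Markov's inequality, $\|Y\|\le e^3\|Y\|_{(L)}$ except with probability $e^{-3L}$. So up to $e^{2L}$ such bounds hold together with probability at least $1-e^{-L}$. Also, the maximum of at most $e^L$ variables has $(L)$-norm at most $e$ times the largest of their $(L)$-norms. We use both facts without comment.

**Schur's inequality.** If $B\succeq0$, then $\|A\odot B\|\le\|A\|\max_iB_{ii}$ for every $A$.

**Matrix Rosenthal inequalities** (Chen et al., 2012, Theorem A.1, with symmetrization and Hermitian dilation). Let $Y_i$ be independent matrices with dimensions at most $e^L$, and let $\mu=\|\max_i\|Y_i\|\|_{(L)}$. If they are centered, then

$$
\Big\|\sum Y_i\Big\|_{(L)}\le C\sqrt L\,\max\Big\{\Big\|\sum\mathbb EY_i^\top Y_i\Big\|,\Big\|\sum\mathbb EY_iY_i^\top\Big\|\Big\}^{1/2}+CL\mu. \tag{6}
$$

If they are positive semidefinite, then

$$
\Big\|\sum Y_i\Big\|_{(L)}\le C\Big\|\sum\mathbb EY_i\Big\|+CL\mu. \tag{7}
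$$

**Chevet's inequality** (Halko et al., 2011, Proposition 10.1, with Gaussian concentration). If $\Gamma$ has independent standard Gaussian entries and $t\ge1$, then

$$
\|A\Gamma B\|_{(t)}\le\|A\|_F\|B\|+\|A\|\|B\|_F+C\sqrt t\,\|A\|\|B\|. \tag{8}
$$

**General Gaussian matrices** (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5). Let $Y$ have centered jointly Gaussian entries and dimensions at most $e^L$. Let $\mathrm{Cov}(Y)$ be the covariance matrix of its entries. Then

$$
\|Y\|_{(L)}\le C\Big(\|\mathbb EYY^\top\|^{1/2}+\|\mathbb EY^\top Y\|^{1/2}+L^{3/2}\|\mathrm{Cov}(Y)\|^{1/2}\Big). \tag{9}
$$

Finally, $2/9\le f'\le2$ on $[-1,1]$.

## B Proofs

### B.1 Proof of Lemma 3.1

In every case, send the zero input to an extra basis vector with weight 1. Its kernel values are then exact. Assume from now on that the inputs are non-zero.

**Case (a).** The Schwartz function $\varphi(u)=e^u\exp(-e^u)$ has Fourier transform $\hat\varphi(\xi)=\Gamma(1-i\xi)$. Thus $\hat\varphi(0)=1$ and $|\hat\varphi(\xi)|^2=\pi\xi/\sinh(\pi\xi)\le Ce^{-2|\xi|}$. Poisson summation gives $L^{-1}\sum_j\varphi(u+j/L)=1+O(e^{-L})$, uniformly in $u$. With $c=\|x\|^2+\|y\|^2$,

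$$
\omega^\circ(x)\cdot\omega^\circ(y)=\frac{2\|x\|\|y\|}c\cdot\frac1L\sum_j\varphi(\log c+j/L)=\frac{2\|x\|\|y\|}c+O(e^{-L}).
$$

In particular $\|\omega^\circ(x)\|=1+O(e^{-L})$.

A discarded entry has square at most $2y_j/L$ if $y_j<e^{-2L}$, and at most $Ce^{-2L}/(Ly_j)$ if $y_j>2L$. Both bounds form geometric series of ratio $e^{-1/L}$, with sums $O(e^{-2L})$. Hence $\|\omega(x)-\omega^\circ(x)\|=O(e^{-L})$, and

$$\psi(x)\cdot\psi(y)=2\,x\cdot y/c+O(e^{-L}).$$

Since $f$ is Lipschitz, (2) follows. The window has $O(L^2)$ indices. The rescaling multiplies squared entries by at most 2, so for $L\ge4$ we also have

$$\psi(x)_{(j,i)}^2\le e^{j/L}x_i^2. \tag{10}$$

**Case (b).** Pad $d$ to a power of two $d'<2d$. Apply random signs and the orthogonal Walsh–Hadamard transform, and then apply (1). The rotation preserves $T_{DP}$. By Hoeffding's inequality, with probability at least $1-e^{-L}$, each rotated coordinate of each of the $n$ inputs $x$ has square at most $CL\|x\|^2/d'$. Take $\beta_a=\min\{1,CL/d'\}$. The support has size $O(L^2d')$, so $\beta(x)=O(L^3)$.

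**Case (c).** Let $\iota(x)\in L^2([d]\times(0,\infty))$ be the indicator of $\{(i,z):z\le x_i\}$. Then $\iota(x)\cdot\iota(y)=\sum_i\min(x_i,y_i)$ and $\|\iota(x)\|^2=\|x\|_1$. This gives the standard identity $T_{MM}(x,y)=T_{DP}(\iota(x),\iota(y))$.

On each interval $[2^\ell,2^{\ell+1})$, $\ell\in\mathbb Z$, take the Haar basis including its constant function. Together these form an orthonormal basis of $L^2(0,\infty)$. Write $|\chi|$ for the length of the support of a basis function $\chi$.

The coefficient of $1_{(0,z]}$ on $\chi$ has square at most $|\chi|$. It is non-zero only if $\chi$ is a constant function with $2^\ell<z$, or a wavelet with $z$ in the interior of its support. So the non-zero coefficients have $|\chi|<z$, and each dyadic length occurs at most twice among them.

Let $\tilde x$ keep the coefficients $(i,\chi)$ of $\iota(x)$ with $|\chi|\ge e^{-2L}x_i$. It has $O(Lk)$ non-zero entries, and $\|\tilde x-\iota(x)\|^2\le4e^{-2L}\|\iota(x)\|^2$. Relative perturbations of size $O(e^{-L})$ in $u$ and $v$ change $2u\cdot v/(\|u\|^2+\|v\|^2)$ by $O(e^{-L})$. Applying (1) to $\tilde x$ therefore gives the first part of (2).

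By (10), we may take $\beta_{(j,i,\chi)}=\min\{1,e^{j/L}|\chi|\}$. On the support of $\psi(x)$ there are $O(L^2)$ values of $j$, each with $e^{j/L}\le2L/\|\tilde x\|^2\le4L/\|x\|_1$. For each $i$, the lengths $|\chi|$ sum to at most $4x_i$. Hence $\beta(x)=O(L^3)$.

The running times follow from these descriptions. ∎

### B.2 Proof of Lemma 3.2

Replace each $A_a$ by $q_a$ copies of $A_a/\sqrt{q_a}$ and reindex. The two sums in (3) are unchanged. We now have

$$Se_a=\sigma_ae_{h(a)},\qquad \|A_a\|^2\le\nu/q.$$

**Hashing.** Let $\tilde U_{jj'}=\sum_bSu_{b,j}\cdot Su_{b,j'}$. Then

$$\tilde U-U=\sum_{a\ne a'}1\{h(a)=h(a')\}\,\sigma_a\sigma_{a'}A_a^\top A_{a'} .$$

This is four times the average, over a uniformly random set $E$ of indices, of the same sum restricted to $a\in E$ and $a'\notin E$. By convexity it suffices to bound, for each fixed $E$,

$$
Y=\sum_{a\in E}\sigma_aA_a^\top B_{h(a)},\qquad\text{where } B_t=\sum_{a\notin E,\ h(a)=t}\sigma_aA_a .
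$$

Let $B^{\rm col}$ and $B^{\rm row}$ stack $B_1,\dots,B_p$ vertically and horizontally. Each is a sum of independent centered terms of norm at most $\sqrt{\nu/q}$, with both variances in (6) at most $\nu$. For a single $B_t$ the variances are at most $\nu/p$. As $p\ge q\ge L$, inequality (6) gives

$$
\|B^{\rm col}\|_{(L)}+\|B^{\rm row}\|_{(L)}\le C\sqrt{L\nu},\qquad
\big\|\max_t\|B_t\|\big\|_{(L)}\le CL\sqrt{\nu/q}.
$$

Condition on the variables outside $E$. The terms of $Y$ are then independent and centered, with norms at most $\sqrt{\nu/q}\,\max_t\|B_t\|$. Their variance matrices satisfy

$$
\frac1p\sum_{a\in E}A_a^\top\Big(\sum_tB_tB_t^\top\Big)A_a\preceq\frac\nu p\|B^{\rm row}\|^2\,\mathrm{Id},
\qquad
\frac1p\sum_tB_t^\top\Big(\sum_{a\in E}A_aA_a^\top\Big)B_t\preceq\frac\nu p\|B^{\rm col}\|^2\,\mathrm{Id}.
$$

Apply (6) conditionally, then take the $(L)$-norm over the remaining variables. We obtain

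$$
\|\tilde U-U\|_{(L)}\le C\nu\Big(\frac L{\sqrt p}+\frac{L^2}q\Big)\le\frac{C\nu\varepsilon}L. \tag{11}
$$

**Sampling.** Define

$$N_i=\sum_aH_{i,h(a)}\sigma_aA_a,\qquad D_{i'}=\mathrm{diag}_j\big((H'Dv_j)_{i'}\big).$$

The $(b,j)$ entry of $N_i$ is $(HSu_{b,j})_i$. Up to the order of its rows, $M$ is therefore the vertical stack of the matrices $p^{-1/2}N_{i_\ell}D_{i'_\ell}$.

By (6), Hoeffding's inequality and (11), with probability $1-O(e^{-L})$ we have

$$\max_i\|N_i\|^2\le CL\nu,\qquad\max_{i'}\|D_{i'}\|^2\le CL,\qquad\|\tilde U-U\|\le C\nu\varepsilon/L .$$

Fix such $S$ and $D$. The bound on the rows of $M$ follows at once.

Now $M^\top M$ is the average of $p$ independent copies of $Q=D_{i'}N_i^\top N_iD_{i'}$, where $i$ and $i'$ are independent and uniform. Orthogonality of the Hadamard matrices gives $\mathbb EQ=\tilde U\odot V$. By Schur's inequality, this has norm at most $C\nu$ and is within $C\nu\varepsilon/L$ of $U\odot V$. Also $Q\succeq0$ and $\|Q\|\le C\nu L^2$, so $\|\mathbb EQ^2\|\le C\nu^2L^2$. By (6),

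$$
\|M^\top M-\tilde U\odot V\|_{(L)}\le C\nu\big(\sqrt{L^3/p}+L^3/p\big)\le C\nu\varepsilon/L .
$$

This completes the proof. ∎

### B.3 Proof of Lemma 3.3

Put $\tau=\varepsilon^2/L^4$ and $t=\lceil\log(4/\delta)\rceil\le L$. Note that $s+t\le C\varepsilon^2m$.

**Covariances.** Let $\Sigma_j=\sum_{\kappa(i)=j}z_iz_i^\top$ and $\Lambda=\Sigma/m+L\tau\,\mathrm{Id}$. The matrix $\Lambda^{-1/2}\Sigma_j\Lambda^{-1/2}$ has mean at most $\mathrm{Id}$, and its independent summands have norm at most $1/L$. Apply (7) to it and to the scalar $\mathrm{Tr}\,\Sigma_j$. With probability at least $1-e^{-L}$, for all $j$,

$$
\Sigma_j\preceq C\Lambda,\qquad\mathrm{Tr}\,\Sigma_j\le C(s/m+L\tau)\le C\varepsilon^2 .
$$

Fix such a $\kappa$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $mL\tau$, and let $Q=\mathrm{Id}-P$. Then

$$P\Sigma_jP\preceq C\Sigma/m,\qquad Q\Sigma_jQ\preceq CL\tau\,\mathrm{Id}. \tag{12}$$

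**Decoupling.** Let $W$ have the independent columns $w_j\sim N(0,\Sigma_j)$, and let $W'$ be an independent copy. The pair $(W\pm W')/\sqrt2$ has the same law as $(W,W')$. Together with Jensen's inequality, this gives

$$
\Delta:=\|WW^\top-\Sigma\|_{(t)}\le\|WW^\top-W'W'^\top\|_{(t)}\le2\|WW'^\top\|_{(t)} .
$$

We have $\|W'\|_{(t)}\le\sqrt{1+\Delta}$. Since $\|\Sigma_j\|\le1$, Gaussian concentration gives $\|\,\|W'\|_F\|_{(t)}\le\sqrt s+C\sqrt t$.

**Large eigenvalues.** By (12), adding an independent centered Gaussian matrix to $PW$ produces the law of $\sqrt{C/m}\,\Sigma^{1/2}\Gamma$. Use Jensen's inequality and (8) conditionally on $W'$, then integrate over $W'$:

$$
\|PWW'^\top\|_{(t)}\le\frac C{\sqrt m}(\sqrt s+\sqrt t)\sqrt{1+\Delta}\le C\varepsilon\sqrt{1+\Delta}.
$$

**Small eigenvalues.** Given $W'$, the matrix $Y=QWW'^\top=\sum_jQw_jw_j'^\top$ is centered Gaussian. Its conditional parameters are

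$$
\begin{aligned}
\mathbb EYY^\top&=\Theta:=\sum_j\|w'_j\|^2\,Q\Sigma_jQ,\\
\mathbb EY^\top Y&=\sum_j\mathrm{Tr}(Q\Sigma_jQ)\,w'_jw_j'^\top\preceq C\varepsilon^2\,W'W'^\top,\\
\mathrm{Cov}(Y)&=\sum_jQ\Sigma_jQ\otimes w'_jw_j'^\top\preceq CL\tau\,\mathrm{Id}\otimes W'W'^\top .
\end{aligned}
$$

As $L^{3/2}\sqrt{L\tau}=\varepsilon$, inequality (9) bounds the conditional $(t)$-norm of $Y$ by $C(\|\Theta\|^{1/2}+\varepsilon\|W'\|)$.

The summands of $\Theta$ are independent and positive semidefinite, and $\|\mathbb E\Theta\|\le\max_j\mathrm{Tr}\,\Sigma_j\le C\varepsilon^2$. Gaussian moments give $\|\,\|w'_j\|^2\|_{(L)}\le CL\varepsilon^2$. By (7) and (12),

$$\|\Theta\|_{(L)}\le C\varepsilon^2+CL\cdot L\varepsilon^2\cdot L\tau\le C\varepsilon^2 .$$

Combining the two parts yields $\Delta\le C\varepsilon\sqrt{1+\Delta}$. Since $\Delta$ is finite, $\Delta\le C\varepsilon$. By Markov's inequality, the error exceeds $e\Delta$ with probability at most $e^{-t}\le\delta/4$. Also $e^{-L}\le\delta/4$. ∎

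### B.4 Proof of Theorem 3.4

Fix $n_0\le n$ inputs with $\mathrm{sr}(K)\le s$. Since $K$ has unit diagonal, $\|K\|\ge1$ and $n_0\le s\|K\|$. In case (b), condition on a rotation for which (2) holds.

Write $\psi_j=\psi(x^{(j)})$. Let $Z$ be the Gram matrix of these vectors, and let $F_{ij}=f(Z_{ij})$. By (2), $\|F-K\|\le Cne^{-L}\le\varepsilon\|K\|$. All entrywise powers of $Z$ are positive semidefinite, so $F\succeq Z/2$. Therefore

$$\|Z\|\le3\|K\|,\qquad F=Z\odot\tfrac12(J+F). \tag{13}$$

Let $G_r$ and $V_r=\frac12(J+G_r)$ be the Gram matrices of $g_r$ and $v_r$ on the inputs. Each use of Lemma 3.2 for $\mathrm{Sk}_r$ below is conditional on the earlier sketches.

**Step 1: norms.** Apply Lemma 3.2 to a single input, with $n_1=n_2=\nu=1$. If $\|v_r\|^2\le2$, then $\|g_{r+1}\|^2\le2+C\varepsilon/L\le3$, and so $\|v_{r+1}\|^2\le2$. By induction, $\|v_r\|^2\le2$ for all inputs and all $r\le R$.

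**Step 2: the second factor.** Take $u_{b,j}=(Z^{1/2})_{bj}\psi_j$. Then $A_a=Z^{1/2}\,\mathrm{diag}_j((\psi_j)_a)$. Since the $\psi_j$ are unit vectors,

$$
\sum_aA_a^\top A_a=Z\odot Z,\qquad\sum_aA_aA_a^\top=Z,\qquad\|A_a\|^2\le\|Z\|\beta_a .
$$

So (3) holds with $\nu=\|Z\|$. By bilinearity, $M^\top M=Z\odot G_{r+1}$. The lemma gives

$$\|Z\odot G_{r+1}-Z\odot Z\odot V_r\|\le C\varepsilon\|Z\| .$$

Let $\eta_r=\|Z\odot(G_r-F)\|$. By (13), $Z\odot V_r-F=\frac12Z\odot(G_r-F)$. Schur's inequality then gives

$$\eta_{r+1}\le\tfrac12\eta_r+C\varepsilon\|Z\|,\qquad \eta_0=\|Z\odot F\|\le\|Z\|.$$

As $2^{-R}\le\varepsilon$, we conclude that

$$\|Z\odot V_R-F\|=\tfrac12\eta_R\le C\varepsilon\|K\|. \tag{14}$$

**Step 3: the buckets.** Let $\ell_a=\sum_j(\psi_j)_a^2$. This is the squared norm of a row of the matrix with columns $\psi_j$, so

$$\ell_a\le\min\{\|Z\|,n_0\beta_a\}\le3\|K\|\min\{1,s\beta_a\}.$$

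Moreover $\sum_a\ell_a=n_0\le s\|K\|$. By the scalar case of (7), with probability at least $1-e^{-L}$, every bucket has load $\sum_{\pi(a)=b}\ell_a\le CL\|K\|$. Fix such a $\pi$.

Take $u_{b,j}=P_b\psi_j$. Now $A_a$ vanishes outside row $\pi(a)$, and $\|A_a\|^2=\ell_a$. We have $U=Z$, and $\sum_aA_aA_a^\top$ is the diagonal matrix of loads. So (3) holds with $\nu=CL\|K\|$, and $M$ has columns $\Phi_0(x^{(j)})$. Lemma 3.2 and (14) give

$$\|M^\top M-K\|\le C\varepsilon\|K\| .$$

Each row of $M$ has squared norm at most $C\|K\|L^3/p\le C\|K\|\varepsilon^2/L^4$.

The same application to one input at a time, with $\nu=1$, gives $\|\Phi_0(x^{(j)})\|^2\le3$. Hence $\mathrm{Tr}(M^\top M)\le3s\|K\|$.

**Step 4: merging.** The rows of $M$, divided by $\sqrt{C\|K\|}$, satisfy the hypotheses of Lemma 3.3. It follows that $\|\widehat K-M^\top M\|\le C\varepsilon\|K\|$, and so $\|\widehat K-K\|\le C\varepsilon\|K\|$.

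The total failure probability is at most $CnRe^{-L}+\delta/2\le\delta$ for large $C_0$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the error bound.

**Sparsity and runtime.** At most $N=\min\{s,\mathrm{nnz}\,\psi(x)\}$ blocks of (4) are non-zero. Hence $\mathrm{nnz}\,\Phi(x)\le Np$.

Applying $S$ to $\psi(x)$, or to all the pieces $P_b\psi(x)$ together, takes a number of updates equal to

$$
\sum_{a:\,\psi(x)_a\ne0}q_a\le\mathrm{nnz}\,\psi(x)+q\min\{\mathrm{nnz}\,\psi(x),\,s\beta(x)\}.
$$

By Lemma 3.1 this is $\tilde O(k/\varepsilon)$ in case (a), $\tilde O(d+\min\{d,s\}/\varepsilon)$ in case (b), and $\tilde O(k+\min\{k,s\}/\varepsilon)$ in case (c). It is done $R+1$ times. The Hadamard transforms take $O((R+N)p\log p)$ operations, and merging takes $\tilde O(Np)$. Adding these costs gives the table. ∎

### B.5 Proof of Theorem 4.1

Put $t=\min\{k,s\}$ and $r=\lceil2\alpha\rceil+1$. Since $k\ge\varepsilon_0^{-1/\alpha}$, we may assume $k\ge r$, and thus $t\ge2$. Identify the inputs with $\{\pm1\}^k$ under the uniform measure. There $T(x,y)=f(x\cdot y/k)$.

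Let $\bar\Phi(x)=\Phi(x)$ if $\|\Phi(x)\|^2\le2$, and $\bar\Phi(x)=0$ otherwise. This adds no non-zero entries. The guarantee for one-point lists gives $\mathbb P(\bar\Phi(x)\ne\Phi(x))\le\delta$ for each $x$. Write $\phi_1,\dots,\phi_m$ for the coordinates of $\bar\Phi$, and put

$$e(x,y)=\bar\Phi(x)\cdot\bar\Phi(y)-T(x,y).$$

Always $|e|\le3$. Let $\Pi_\ell$ be the projection onto Fourier degree $\ell$.

**Step 1: the features have weight at degree $r$.** A two-point list has $\mathrm{sr}(K)\le2\le s$ and $\|K\|\le2$. So $\mathbb E|e(x,y)|\le2\varepsilon+9\delta\le11\varepsilon$ for all fixed $x,y$.

Let $w_\ell=\mathbb E\sum_j\|\Pi_\ell\phi_j\|_2^2$. These numbers are non-negative and sum to at most 2. For $\rho\in[0,1]$, let $(x,y)$ be a $\rho$-correlated pair of uniform points. Then

$$\mathbb E\,\bar\Phi(x)\cdot\bar\Phi(y)=\sum_\ell w_\ell\rho^\ell,\qquad\mathbb E|x\cdot y/k-\rho|\le k^{-1/2}.$$

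Consequently

$$
\sup_{0\le\rho\le1}\Big|\sum_\ell w_\ell\rho^\ell-f(\rho)\Big|\le11\varepsilon_0+2\varepsilon_0^{1/(2\alpha)}. \tag{15}
$$

If $\varepsilon_0$ is small enough in terms of $\alpha$, this forces

$$w_r\ge2^{-r-1}. \tag{16}$$

Otherwise there would be non-negative sequences $(w_\ell)$ of sum at most 2 that violate (16) and satisfy (15) with $\varepsilon_0\to0$. Pass to a subsequence that converges in each coordinate. By dominated convergence, the limiting power series equals $f$ on $[0,1)$. Its $r$th coefficient is then $2^{-r}$, a contradiction.

**Step 2: this weight is spread over many features.** Draw $t$ independent uniform inputs. Their kernel matrix has $\mathrm{sr}(K)\le t\le s$. Let $X$ be the $k\times t$ matrix of inputs and $Z=X^\top X/k$. Since $K=Z\odot\frac12(J+K)$, Schur's inequality gives $\|K\|\le\|Z\|$.

A random sign matrix satisfies $\|X\|\le C(\sqrt k+\sqrt t+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). As $t\le k$, we get $\mathbb E\|K\|^2\le C$.

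When the sketch succeeds, $\|\widehat K-K\|_F^2\le t\varepsilon^2\|K\|^2$. Average over the $t(t-1)$ off-diagonal entries. For each pair, failure of the sketch or truncation at either point has probability at most $3\delta$. So for independent uniform $x,y$,

$$
\mathbb E\,e(x,y)^2\le\frac{C\varepsilon^2}{t-1}+27\delta\le\frac{C\varepsilon^2}t. \tag{17}
$$

Let $\mathcal T$ and $\widehat{\mathcal T}=\sum_j\phi_j\otimes\phi_j$ be the integral operators on the cube with kernels $T$ and $\bar\Phi(x)\cdot\bar\Phi(y)$. The left side of (17) equals $\mathbb E\|\widehat{\mathcal T}-\mathcal T\|_{HS}^2$.

The operator $\mathcal T$ is positive semidefinite with trace 1. By symmetry it acts as a scalar on each Fourier degree. Hence

$$\|\Pi_r\mathcal T\Pi_r\|_{HS}^2\le\binom kr^{-1}\le r^rk^{-r}\le r^r\varepsilon^2/t .$$

Put $a_j=\|\Pi_r\phi_j\|_2^2$. For a constant $C_\alpha$ depending only on $\alpha$,

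$$
\mathbb E\sum_ja_j^2\le\mathbb E\sum_{i,j}\langle\Pi_r\phi_i,\Pi_r\phi_j\rangle^2=\mathbb E\|\Pi_r\widehat{\mathcal T}\Pi_r\|_{HS}^2\le C_\alpha\varepsilon^2/t. \tag{18}
$$

**Step 3: these features are often non-zero.** Let $\mu_j=\mathbb P_x(\phi_j(x)\ne0)$ and $b_j=\|\phi_j\|_2^2$. The $(4/3,2)$-hypercontractive inequality implies $\|\Pi_r\phi\|_2\le3^{r/2}\|\phi\|_{4/3}$ for every $\phi$ on the cube (O'Donnell, 2014, Chapter 9). Hölder's inequality gives $\|\phi_j\|_{4/3}\le\mu_j^{1/4}b_j^{1/2}$. Thus

$$a_j\le3^{r/2}\,(a_j^2)^{1/4}\,\mu_j^{1/4}\,b_j^{1/2}.$$

Sum over $j$, take expectations, and apply Hölder's inequality with exponents $4,4,2$:

$$
w_r\le3^{r/2}\Big(\mathbb E\sum_ja_j^2\Big)^{1/4}\Big(\mathbb E\sum_j\mu_j\Big)^{1/4}\Big(\mathbb E\sum_jb_j\Big)^{1/2}.
$$

Since $\sum_jb_j\le2$, inequalities (16) and (18) give $\mathbb E\sum_j\mu_j\ge ct/\varepsilon^2$. The left side is the average over $x$ of $\mathbb E\,\mathrm{nnz}\,\bar\Phi(x)$, so some $x$ attains the bound. ∎

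### B.6 Proof of Corollary 4.2

Let $m$ be the dimension of the sketch. Theorem 4.1 with $k=d$ and $\alpha=1$ gives $m\ge cs/\varepsilon^2$. It remains to show $m\ge c\log(1/\delta)/\varepsilon^2$.

Let $\mathsf B(N,D,\varepsilon)$ be the least number of bits that suffices to encode any $N$ points in the unit ball of $\mathbb R^D$ so that their squared distances and inner products can be recovered to within $\varepsilon$. Alon and Klartag (2017, Theorem 1.1) prove that, for $N^{-0.49}\le\varepsilon\le0.1$,

$$
\mathsf B(N,D,\varepsilon)=
\begin{cases}
\Theta(N\varepsilon^{-2}\log N)&\text{if }\varepsilon^{-2}\log N\le D\le N,\\[2pt]
\Theta\Big(ND\log\big(2+\frac{\log N}{\varepsilon^2D}\big)\Big)&\text{if }\log N\le D\le\varepsilon^{-2}\log N.
\end{cases}
$$

Take $N=\lfloor\delta^{-1/2}\rfloor$ and $D=\lceil\varepsilon^{-2}\log N\rceil$. For small $\varepsilon_0$, our hypotheses give $N^{-0.49}\le\varepsilon$, $D\le N$ and $D+1\le d$. We may assume $m\le\varepsilon^{-2}\log N$. Put $m'=\max\{m,\lceil\log N\rceil\}$.

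Given $y_1,\dots,y_N$ in the unit ball of $\mathbb R^D$, form the unit vectors $x_i=(y_i,\sqrt{1-\|y_i\|^2})$. A union bound over two-point lists shows that some realization of $\Phi$ satisfies

$$|\Phi(x_i)\cdot\Phi(x_j)-f(x_i\cdot x_j)|\le2\varepsilon\quad\text{for all }i,j.$$

Encode the points $\Phi(x_i)/2$, which lie in the unit ball of $\mathbb R^{m'}$. Also store the last coordinate of each $x_i$ to within $\varepsilon$. Since $f'\ge2/9$, this determines all inner products and squared distances of the $y_i$ to within $C\varepsilon$. Therefore

$$\mathsf B(N,D,C\varepsilon)\le\mathsf B(N,m',\varepsilon)+CN\log(1/\varepsilon).$$

Put $\theta=\varepsilon^2m'/\log N$ and divide by $N\varepsilon^{-2}\log N$. This gives

$$c\le C\theta\log(2+1/\theta)+C\varepsilon^2 .$$

For small $\varepsilon_0$, it follows that $\theta$ is at least an absolute constant. Then $m'>\lceil\log N\rceil$, so $m=m'\ge c\,\varepsilon^{-2}\log(1/\delta)$. ∎
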